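# A solubility limit for soft complex fluids with structured random interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random matrix theory predicts that a fluid of $N$ species with random second virial coefficients demixes at a density of order $\sqrt N$, where the virial expansion is not controlled. We ask what the underlying particles do. We study a continuum fluid with finitely many families of species, whose virial matrix is a block matrix plus bounded noise. For soft potentials (continuous, of finite range and of positive type) we determine the exact free energy as $N\to\infty$, up to an error $o(\rho^2)$, at densities $\rho$ of order $\log N$ or larger and for compositions without dominant species. Each family has a solubility limit, and material in excess of it segregates locally into a few species. In the equimolar fluid this happens at an explicit multiple of $\log N$, which the virial matrix does not determine. With three families, a segregated family can dissolve again under compression. For particles with a fixed hard core and comparable activities, in contrast, the pressure equals that of an effective fluid of families up to $O(N^{-1/2})$.

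*Keywords:* Multicomponent fluids, Quenched disorder, Block structure, Virial expansion

## 1. Introduction

A living cell holds thousands of kinds of macromolecules, and few of their mutual interactions have been measured. Sear and Cuesta [1] therefore modelled the second virial coefficients $B_{ij}$ as random variables in the free energy

$$f_2(\vec\rho)=\sum_{i=1}^N\rho_i(\log\rho_i-1)+\frac12\sum_{i,j=1}^N\rho_iB_{ij}\rho_j .\tag{1}$$

Carugno, Neri and Vivo [2] sorted the species into $F$ families and took $B_{ij}=\mu_{st}+\sigma_{st}Z_{ij}$, where $s,t$ are the families of $i,j$ and $Z_{ij}$ is standardised noise. The Hessian of (1) then has instabilities of two origins. Those caused by the means $\mu_{st}$ occur at finite density. Random demixing, which is caused by the noise, requires a density of order $\sqrt N$.

Two difficulties remain. (i) Equation (1) is a low-density approximation, whereas $\sqrt N$ diverges. Reference [2] points out that higher virial terms might alter the picture. (ii) These terms cannot be chosen freely, since the random pair potentials that produce $B_{ij}$ fix all of them. We therefore return to the particle Hamiltonian from which [2] derives (1) and ask: *up to what density is this fluid described by its families alone, and what happens beyond that density?*

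Related work has mostly used prescribed free energies or simulations. The spinodal has been computed for non-uniform compositions [3], independent cubic couplings have been added [4], and spatial fluctuations have been studied in randomly coupled field theories [5]. The closest antecedents of our threshold concern Flory–Huggins mixtures. There, identical repulsions of order $\log N$ already cause phase separation [6, 7], and numerics show a wide gap between binodal and spinodal for random interactions [7]. Simulations of random mixtures show demixing of a few components [8] and ordering of neighbours by identity [9], and the role of extreme interactions is stressed in [10]. Rigorous demixing results such as [11] treat a fixed set of deterministic interactions. We know of no earlier determination of the quenched free energy of a continuum fluid with random species interactions in a regime where the noise changes its state.

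We obtain this free energy, to leading order, for soft particles with bounded noise. The proof uses no density expansion. It combines the Fourier inequality that makes dense soft fluids behave in a mean-field way [12, 13] with moment methods developed for cliques in random graphs [14, 15].

Section 2 defines the model, and section 3 shows that the $\sqrt N$ law depends on where the virial series is cut. Section 4 states the main theorems and section 5 draws their consequences. Section 6 treats hard cores, and section 7 discusses the assumptions. The longer proofs are in the appendices.

## 2. Partially structured and random pair potentials

The species $1,\dots,N$ are divided into families $I_1,\dots,I_F$, and $s(i)$ is the family of $i$. Particles move in $\mathbb R^d$ at unit temperature. The pair potential $U_{ij}$ between species $i\in I_s$ and $j\in I_t$ is defined by

$$e^{-U_{ij}(q)}=e^{-v_{st}(q)}\,\bigl[1-\xi_{ij}\,\phi_{st}(q)\bigr].\tag{2}$$

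The variables $\xi_{ij}=\xi_{ji}$, $i\le j$, are independent copies of a variable $\xi\in[0,1]$ that has mean $m>0$ and whose support contains $0$. Any bounded non-constant noise takes this form after a shift and a rescaling.

The functions $v_{st}=v_{ts}$ and $\phi_{st}=\phi_{ts}$ are even and vanish for $|q|\ge R$, and $0\le\phi_{st}\le\bar\phi<1$. They do not depend on $N$, and neither do $d$, $F$ and the law of $\xi$. Thus $v$ is the most favourable potential available to a pair. Averaging the Boltzmann factor gives instead the potential $v+\omega$, where

$$\omega_{st}=-\log(1-m\phi_{st}).$$

The virial matrix $B_{ij}=\int(1-e^{-U_{ij}})$ has exactly the form studied in [2], with

$$\mu_{st}=\int(1-e^{-v_{st}-\omega_{st}}),\qquad \sigma_{st}=\sqrt{\operatorname{Var}\xi}\int e^{-v_{st}}\phi_{st}.$$

We call the fluid **soft** if $v$ and $\phi$ are continuous, their Fourier transforms $\hat v(p)$ and $\hat\phi(p)$ are positive semidefinite $F\times F$ matrices for every $p$, and $\Phi=\int\phi$ is positive definite. For example, let $\psi(q)$ be the overlap volume of two balls of unit diameter at separation $q$, normalised by $\psi(0)=1$. One may take $v$ and $\phi$ to be $\psi(q/R)$ times suitable positive definite matrices. The choice $v=0$ is also allowed.

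For a soft fluid we set

$$V=\int v,\qquad \Omega=\int\omega .$$

Since $\omega_{st}=\sum_{k\ge1}(m\phi_{st})^k/k$, the Schur product theorem gives $\hat\omega(p)\succeq m\hat\phi(p)$. In particular, $\Omega$ is positive definite. Its entries are non-negative.

Let $\mathcal H$ be the sum of the pair potentials of a configuration with $M_i$ particles of species $i$ in a cube $\Lambda$. The exact free energy density is

$$f(\vec\rho)=-\lim_{\substack{|\Lambda|\to\infty\\ M_i/|\Lambda|\to\rho_i}}\frac{\log\mathcal Z_\Lambda(\vec M)}{|\Lambda|},\qquad \mathcal Z_\Lambda(\vec M)=\frac1{\prod_iM_i!}\int e^{-\mathcal H}\,dq .$$

For stable potentials of finite range this limit exists and is convex in $\vec\rho$ [12]. Soft fluids are stable by (A.1) below. The thermodynamic limit is always taken at fixed $N$ and fixed noise, and $N\to\infty$ afterwards. We write $\rho=\sum_i\rho_i$ and $r_s=\sum_{i\in I_s}\rho_i$, and $\mathbb E$ denotes the average over the noise.

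## 3. Instabilities at higher orders of the virial expansion

Consider the uniform reference state $\rho_i=\rho/N$, with $|I_s|/N\to c_s>0$. If $(\mu_{st})$ is positive semidefinite, as it is for $F=1$ and $v\ge0$, the Hessian of (1) stays positive up to densities of order $\sqrt N$ [1, 2].

The truncation at order $K$ is

$$f_K=\sum_i\rho_i(\log\rho_i-1)+\sum_{k=2}^K\frac1{k!}\sum_{i_1,\dots,i_k}B_{i_1\dots i_k}\,\rho_{i_1}\cdots\rho_{i_k},$$

$$B_{i_1\dots i_k}=-\sum_\Gamma\int\prod_{ab\in\Gamma}\bigl(e^{-U_{i_ai_b}(q_a-q_b)}-1\bigr)\,dq_2\cdots dq_k ,$$

where $\Gamma$ runs over the 2-connected graphs on $k$ vertices. Let $\bar B^{(k)}_{ij}$ be the average of $B_{iji_3\dots i_k}$ over $i_3,\dots,i_k$. Fix a family $s$. For distinct $i,j\in I_s$, the conditional mean of $\bar B^{(k)}_{ij}$ given $\xi_{ij}$ tends to an affine function of $\xi_{ij}$. We call its slope $b_k$.

**Proposition 1.** *Let the fluid be soft and suppose $b_K\ne0$ for some family. There is a constant $C$ such that, if $\rho\ge CN^{1/(2K-2)}$, the Hessian of $f_K$ at the uniform state has a number of negative eigenvalues of order $N$, with probability tending to one.*

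*If $v\ge0$, then $b_3>0$. In that case, after $(v,\phi)$ is replaced by $(\lambda v,\lambda\phi)$, each $b_K$ vanishes for at most finitely many $\lambda\in(0,1]$.*

The proof is in Appendix D. For repulsive particles, the third virial coefficient already lowers the spinodal to $O(N^{1/4})$, and further terms generically lower it again. We must therefore work with $f$ itself.

## 4. Exact free energy of soft fluids

Define

$$f_*(\vec\rho)=\frac12r^TVr+\min_{0\le x_i\le\rho_i}\Bigl[\sum_ix_i(\log x_i-1)+\frac12X^T\Omega X\Bigr],\qquad X_s=\sum_{i\in I_s}x_i .\tag{3}$$

The bracket is strictly convex. Its minimiser, which $x$ and $X$ denote from now on, is the unique solution of

$$x_i=\min\{\rho_i,\;e^{-h_{s(i)}}\},\qquad h=\Omega X.\tag{4}$$

We call $e^{-h_s}$ the *solubility limit* of family $s$, and $x_i$ the *dissolved* density of species $i$.

**Theorem 2.** *Let the fluid be soft. Let $\vec\rho$ be a deterministic sequence of compositions with positive entries such that*

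$$\liminf_{N\to\infty}\frac{\rho}{\log N}>0,\qquad \max_i\frac{\rho_i}{\rho}=o\bigl((\log N)^{-3}\bigr).\tag{5}$$

*Then $\mathbb E\,|f(\vec\rho)-f_*(\vec\rho)|=o(\rho^2)$.*

The dissolved density can be read off from equilibrium configurations. Divide $\Lambda$ into cubic cells of side $\ell$. In a given cell, let $A_s$ count the species of family $s$ that are present, and let $T_s$ count those present at least twice. Let $\langle\cdot\rangle$ be the canonical Gibbs average, averaged over cells and followed by the upper limit as $|\Lambda|\to\infty$.

**Theorem 3.** *Under the assumptions of Theorem 2, let $\ell\to\infty$ with $\log\ell=o(\log N)$. Then, for each family,*

$$\frac{\bigl\langle\,|A_s-\ell^dX_s|+T_s\,\bigr\rangle}{\ell^d\rho}\longrightarrow0\quad\text{in probability.}$$

Up to $o(\rho)$, therefore, $X_s$ is the density of particles of family $s$ that are the only member of their species in their cell. The remaining density $r_s-X_s$ is carried by just $o(\ell^d\rho)$ species per cell. If it is a positive fraction of $\rho$, the mean multiplicity of these species diverges. We call these particles *segregated*.

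Equation (3) expresses a trade between entropy and energy. Dissolved particles keep their entropy of mixing and pay the averaged repulsion $\omega$ to one another. Segregated particles lose that entropy. Because they belong to few species, their neighbours can be selected to interact with them through almost the best potential $v$, at negligible cost. The trial state of Appendix C implements this selection, and resembles the scaffold and client picture of biomolecular condensates [16].

## 5. Saturation of one and several families

The fluid is soft throughout this section.

### 5.1. Uniform reference state

**Corollary 4.** *Let $\rho_i=\rho/N$, $\rho=\alpha\log N$ with $\alpha>0$, and $|I_s|/N\to c_s>0$. Then, in probability,*

$$\frac{f}{(\log N)^2}\longrightarrow\frac{\alpha^2}2c^TVc+\min_{0\le\chi_s\le\alpha c_s}\Bigl[\frac12\chi^T\Omega\chi-\sum_s\chi_s\Bigr],\tag{6}$$

*and $X/\log N$ tends to the minimiser $\chi$. The limiting fraction of segregated particles is positive exactly when $\rho$ exceeds*

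$$\boxed{\;\rho^*=\frac{\log N}{\max_s\sum_t\Omega_{st}c_t}\;}\tag{7}$$

*Proof.* By (4), we may restrict (3) to vectors $x$ that are constant on families. Uniformly over these, $\sum_ix_i(\log x_i-1)=-\log N\sum_sX_s+o((\log N)^2)$. Theorem 2 gives (6), and strict convexity gives convergence of the minimiser. The corner $\chi=\alpha c$ is optimal exactly when $\alpha(\Omega c)_s\le1$ for all $s$. Theorem 3 then gives the last assertion. ∎

For $F=1$ the limit (6) equals $\frac12(V+\Omega)\alpha^2-\alpha$ below the threshold and $\frac12V\alpha^2-1/(2\Omega)$ above it. Its second derivative jumps from $V+\Omega$ to $V$. The segregated fraction is $\max\{0,1-\rho^*/\rho\}$, the same law as for the condensate of an ideal Bose gas.

For any composition, (4) implies $X_s\le Ne^{-\Omega_{ss}X_s}$, so

$$X_s=O(\log N).\tag{8}$$

Hence almost all particles are segregated once $\rho\gg\log N$, long before the random demixing spinodal of (1) is reached.

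### 5.2. The virial matrix does not determine the threshold

Take $F=1$ and $v=\lambda\phi$ with $\lambda>0$. Then $B_{ij}=B_0+\xi_{ij}B_1$, where $B_0=\int(1-e^{-v})$ and $B_1=\int e^{-v}\phi$. As $\lambda$ grows, $B_1$ tends to zero while $\Omega$ stays fixed, so $\Omega/(mB_1)$ can be made arbitrarily large.

Now fix $\lambda$ and take a second fluid in which $v'$ and $\phi'$ are multiples of $\psi(q/R')$. For large $R'$, amplitudes of order $R'^{-d}$ reproduce $B_0$ and $B_1$ exactly, and $\Omega'\to mB_1$ as $R'\to\infty$. The two fluids have the same virial matrix, entry by entry, yet their thresholds (7) differ by an arbitrarily large factor.

### 5.3. Re-entrant segregation for three families

Let

$$\Omega=\begin{pmatrix}3&4&1\\4&9&0\\1&0&1\end{pmatrix},\qquad c=\tfrac1{20}(10,1,9).$$

This matrix is positive definite. To realise it, take $\phi_{st}=\lambda_{st}\psi(q/R)$ and tune each $\lambda_{st}$. Since $R^d\lambda_{st}\to\Omega_{st}/(m\int\psi)$, the matrix $(\lambda_{st})$ is positive definite for large $R$.

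Here $\Omega c=(43,49,19)/20$, so family 2 starts to segregate first, at $\alpha=20/49$. For $20/13<\alpha<20/9$, however, the minimiser is $\chi=(0,\alpha c_2,\alpha c_3)$. Indeed, $\Omega\chi=\alpha(13,9,9)/20$ then exceeds one in its first entry only. Further compression has segregated all of family 1 and completely redissolved family 2.

### 5.4. Broadly distributed abundances

Take $F=1$, $\rho=\alpha\log N$ and the Zipf law $\rho_i\propto1/(i+(\log N)^3)$, which satisfies (5). Writing $h=\gamma\log N$, equation (4) gives $X=\alpha\max\{1-\gamma,0\}\log N+o(\log N)$. Since $h=\Omega X$, the segregated fraction tends to $\alpha\Omega/(1+\alpha\Omega)$. It is positive for every $\alpha>0$, because the most abundant species saturate first.

### 5.5. Loss of stiffness against demixing

Segregation also affects the curvature of $f$, which is the quantity tested in [1, 2]. Let $F=1$, $N=2^n$ and $\rho=\alpha\log N$ with $\alpha\Omega>1$. Let $X$ solve $X=Ne^{-\Omega X}$, and put $Y=\rho-X$.

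Define $\vec\rho^{\,j}$ by giving every species the density $X/N$ and sharing $Y$ equally among the first $2^j$ species. The vector $\vec\delta^{\,j}=\vec\rho^{\,j-1}-\vec\rho^{\,j}$ has zero sum, so it is a pure demixing direction. By convexity, the stiffness

$$\Delta_j=f(\vec\rho^{\,j}+\vec\delta^{\,j})+f(\vec\rho^{\,j}-\vec\delta^{\,j})-2f(\vec\rho^{\,j})$$

is non-negative.

**Corollary 5.** *The average of $\mathbb E\Delta_j$ over $n/2<j\le n$ is $o(\rho)$. If $f$ is replaced by the virial free energy (1), every $\mathbb E\Delta_j$ is at least $Y^2/\rho$, which is of order $\rho$.*

*Proof.* Both $\vec\rho^{\,j}\pm\vec\delta^{\,j}$ are permutations of $\vec\rho^{\,j-1}$. The sum of the $\mathbb E\Delta_j$ therefore telescopes to $2\mathbb Ef(\vec\rho^{\,\lfloor n/2\rfloor})-2\mathbb Ef(\vec\rho^{\,n})$. By (4), $f_*$ takes the same value at all the $\vec\rho^{\,j}$, so this sum is $o(\rho^2)$ by Theorem 2. The number of terms is of order $\rho$.

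In (1), the interaction term contributes zero on average. The entropy contributes at least $\sum_i(\delta_i^j)^2/\rho_i^j\ge Y^2/\rho$, because $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$. ∎

## 6. Particles with a hard core

Saturation requires each particle to interact with about $\log N$ others. A fixed hard core prevents this, and the description by families then holds at every density.

**Proposition 6.** *In (2), drop the softness assumption. Suppose instead that all $v_{st}$ are bounded below and equal $+\infty$ on a ball around the origin. Let $p(\vec z)$ be the pressure at activities $z_i>0$. Let $\bar p$ be the pressure of the $F$-component fluid with potentials $v+\omega$ and activities $\bar z_s=\sum_{i\in I_s}z_i$. There is a constant $C$ such that, with probability tending to one, for all $\vec z$,*

$$|p(\vec z)-\bar p|\le C\sqrt N\,\max_i\frac{z_i}{\bar z_{s(i)}}.$$

When $z_i/\bar z_{s(i)}=O(1/N)$, the error is $O(N^{-1/2})$, however large the total activities are. The constant obtained in Appendix D grows exponentially with the maximal number of neighbours, in keeping with (7).

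## 7. Conclusions

For soft particles with bounded noise, the equimolar fluid is described to leading order by its families up to the density (7). Beyond it, individual species segregate locally. The relevant scale is $\log N$, and the relevant matrix is $\Omega$, which cannot be recovered from the second virial coefficients.

These results have limits. The transition is sharp as $N\to\infty$, but we have not proved coexistence of macroscopic phases at fixed $N$; indeed, the theorems also hold for $d=1$. The error $o(\rho^2)$ does not resolve the Hessian at a single composition, which is why Corollary 5 involves an average. Positivity of the Fourier transforms excludes cluster crystals and collapse driven by attraction, and unbounded noise is not covered. Finally, $\log N$ is only about nine for the cytoplasm, so a quantitative application would require corrections to (7).

## Appendix A. Three thermodynamic inequalities

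In Appendices A–C the fluid is soft, and $C$ denotes constants independent of $N$.

**Energy.** Let $w$ be one of $v,\phi,\omega$. Place $n_s$ points of family $s$ in a cube of side $L$, and let $s_a$ be the family of the point $q_a$. Then

$$\sum_{a<b}w_{s_as_b}(q_a-q_b)\ge\frac{n^T(\int w)\,n}{2(L+R)^d}-C\sum_sn_s.\tag{A.1}$$

To prove this standard bound, periodise $w$ with period $L+R$, which changes none of the terms. Expand the sum over all ordered pairs, including $a=b$, in a Fejér-summed Fourier series. Every mode contributes a non-negative amount. Keep the zero mode and subtract the diagonal terms.

**Crude bounds.** Jensen's inequality with independent uniform positions gives $f\le\sum_i\rho_i(\log\rho_i-1)+C\rho^2$. Inequality (A.1) and $U\ge v$ give $f\ge\sum_i\rho_i(\log\rho_i-1)-C\rho$. Consequently,

$$f(\vec\rho)\le C\rho^2\ \text{ for all }\vec\rho,\qquad |f|+|f_*|\le C\rho^2\ \text{ under (5)}.\tag{A.2}$$

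**Tiling.** Put $\nu=(\ell+R)^d$, and let $\mathcal Z_\ell$ be the partition function of a cube of side $\ell$. For a finitely supported law $P$ of occupation vectors, with Shannon entropy $S(P)$,

$$\nu\,f\bigl(\mathsf E_P\vec M/\nu\bigr)\le-\mathsf E_P\log\mathcal Z_\ell(\vec M)-S(P).\tag{A.3}$$

Indeed, fill $\Lambda$ with $t$ such cubes separated by empty corridors of width $R$, so that they do not interact. There are $e^{tS(P)+o(t)}$ ways to assign them occupation vectors with empirical law $P$, up to rounding. Let $t\to\infty$.

## Appendix B. Lower bound on the free energy

Take $\ell$ as in Theorem 3. For an occupation vector $\vec n\in\{0,1,\dots\}^N$ of one cell, let $\Psi(\vec n)$ be the product of the factors $1-\xi\phi$ over all pairs of particles, averaged over uniform positions in the cell.

Mark a first particle of each species present, and a second particle of each species present at least twice. Keep only the factors joining two first particles or two second particles. This can only increase $\Psi$. Different pairs of species carry independent noise. Moreover, for $0\le t,t'\le\bar\phi$ and $c_0=m(1-\bar\phi)$,

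$$\mathbb E(1-t\xi)(1-t'\xi)\le1-mt-c_0t'\le(1-mt)\,e^{-c_0t'}.$$

Applying (A.1) to $\omega$ and to $\phi$ gives

$$\mathbb E\Psi(\vec n)\le\exp\Bigl[-\frac{A^T\Omega A+c_0T^T\Phi T}{2\nu}+C\sum_sA_s\Bigr].\tag{B.1}$$

Set $z_i=x_ie^{h_{s(i)}}$, which lies in $(0,1]$ by (4), and define

$$G(\vec n)=\frac{(A-\nu X)^T\Omega(A-\nu X)+c_0T^T\Phi T}{2\nu},\qquad \Xi=\sum_{\vec n}\Psi(\vec n)\,e^{G(\vec n)}\prod_i\frac{z_i^{n_i}}{n_i!}.$$

The quadratic terms in $G$ cancel those in (B.1), and the resulting sum factorises over species:

$$\mathbb E\,\Xi\le e^{\nu X^T\Omega X/2}\prod_i\bigl[1+e^{C-h_{s(i)}}(e^{z_i}-1)\bigr]\le\exp\Bigl[\frac\nu2X^T\Omega X+2e^C\rho\Bigr].$$

Here we used $e^{z_i}-1\le2z_i$. By Markov's inequality, with probability at least $1-e^{-\rho}$,

$$\log\Xi\le\tfrac\nu2X^T\Omega X+C\rho.\tag{B.2}$$

This event does not depend on $\Lambda$.

Now let $\Lambda$ be a cube of side $L$ made of cells. Let it contain $M$ particles, with vector of family totals $\bar M$. Bound the total $v$-energy by (A.1), and discard the factors $1-\xi\phi$ between different cells. Multiply and divide by $\prod_iz_i^{M_i}$, and then drop the constraint on the total number of particles of each species. Writing $\langle\cdot\rangle_\Lambda$ for the Gibbs average, we obtain

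$$\mathcal Z_\Lambda\,\bigl\langle e^{\sum_{\rm cells}G}\bigr\rangle_\Lambda\le\exp\Bigl[-\frac{\bar M^TV\bar M}{2(L+R)^d}+CM\Bigr]\,\ell^{dM}\prod_iz_i^{-M_i}\;\Xi^{|\Lambda|/\ell^d}.$$

Since $z_i=1$ whenever $x_i<\rho_i$,

$$\sum_i\rho_i\log z_i=\sum_ix_i\log z_i=\sum_ix_i\log x_i+X^T\Omega X.$$

Take logarithms, apply Jensen's inequality on the left, and let $L\to\infty$. On the event (B.2),

$$f\ge f_*+\ell^{-d}\langle G\rangle-C\bigl(\rho\log\ell+\rho^2/\ell\bigr).\tag{B.3}$$

The last term is $o(\rho^2)$, and $G\ge0$.

## Appendix C. Upper bound on the free energy

Fix a small $\epsilon>0$. In C.1–C.3 we take $\ell=R/\epsilon$ and $J=\lceil\ell^d/\epsilon\rceil$. The constants $C$ do not depend on $\epsilon$, while $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ at fixed $\epsilon$. We construct a law $P$ for (A.3).

### C.1. Hosts and guests

Put $y_i=\rho_i-(1-\epsilon)x_i$ and $Y_s=\sum_{i\in I_s}y_i\ge\epsilon r_s$. We fill a cell with *units*. Unit $a$ consists of $n_a$ particles of a single species $i_a$, and has a reference law $\pi_a$ for that species.

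- Each family with $X_s\ge\epsilon\rho$ supplies $\lfloor(1-\epsilon)\ell^dX_s\rfloor$ *guests*, with $n_a=1$ and $\pi_a(i)=x_i/X_s$ on $I_s$.
- Each family with $r_s\ge\epsilon\rho$ supplies $J$ *hosts*, with $n_a=\lfloor\ell^dY_s/J\rfloor$ and $\pi_a(i)=y_i/Y_s$ on $I_s$.

By (8), the number of units is $u=O(\log N)$. By construction,

$$\sum_an_a\pi_a(i)\le\ell^d\rho_i.\tag{C.1}$$

For large $N$, the number of particles of family $s$ is within $2\epsilon\ell^d\rho$ of $\ell^dr_s$. Let $M\le\ell^d\rho$ be the total number.

Let $\mathcal G$ be the set of positions of these particles such that

(a) the total $v$-energy is at most $\frac12\ell^dr^TVr+C\epsilon\ell^d\rho^2$;

(b) for each guest of family $s$, the sum of $\omega$ over its pairs with other guests is at most $(1-\epsilon/2)h_s$.

Independent uniform positions lie in $\mathcal G$ with probability tending to one. For (a), the mean energy of a pair is within $C\epsilon\ell^{-d}$ of $\ell^{-d}V_{st}$, and the total energy has variance $O(\rho^3)$.

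For (b), condition on the position of the guest. The sum has at most $\ell^d\rho$ independent bounded terms, and its mean is at most $(1-\epsilon)h_s$. Since $h_s\ge\Omega_{ss}\epsilon\rho$, Hoeffding's inequality makes the failure probability exponentially small in $\rho$. A union bound over guests completes the claim.

For each pair of units define

$$g_{ab}(\xi)=\begin{cases}1-\xi\,\phi_{s_as_b}(q_a-q_b)&\text{if both are guests,}\\ \mathbf 1\{\xi\le1/J\}&\text{otherwise.}\end{cases}$$

The mean $\bar g_{ab}=\mathbb Eg_{ab}(\xi)$ equals $e^{-\omega_{s_as_b}(q_a-q_b)}$ in the first case. In the second it is a constant $\kappa$, which is positive because $0$ is in the support of $\xi$. Set

$$Q(\mathbf i,q)=\mathbf 1\{\text{the }i_a\text{ are distinct}\}\prod_{a<b}\frac{g_{ab}(\xi_{i_ai_b})}{\bar g_{ab}},$$

and let $Q(\mathbf i)$ be its average over $q\in\mathcal G$. Let $\vec M(\mathbf i)$ be the occupation vector defined by $\mathbf i=(i_a)$. We claim that

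$$\log\mathcal Z_\ell(\vec M(\mathbf i))\ge\log Q(\mathbf i)-\tfrac12\ell^d\bigl(r^TVr+X^T\Omega X\bigr)-C\epsilon\ell^d\rho^2-o(\rho^2).\tag{C.2}$$

Restrict the integral to $\mathcal G$, where (a) controls the $v$-energy. If $Q(\mathbf i)>0$, the factors $1-\xi\phi$ fall into three groups.

1. At most $F\ell^{2d}\rho^2/J\le F\epsilon\ell^d\rho^2$ pairs lie within one host. Each of their factors is at least $1-\bar\phi$.
2. Every other factor involving a host is at least $1-1/J$. Their product is at least $e^{-2\epsilon\ell^d\rho^2}$.
3. The factors between guests have product $Q(\mathbf i,q)\prod_{a<b}\bar g_{ab}$. By (b), this is at least $Q(\mathbf i,q)\,\kappa^{FJu}e^{-\ell^dX^T\Omega X/2}$.

The factorials, the volume of $\mathcal G$ and $\kappa^{FJu}$ contribute $o(\rho^2)$ to the logarithm. This proves (C.2).

### C.2. A second moment estimate

Let $w_a=\kappa^{-FJ}$ for a host, and $w_a=\kappa^{-FJ}e^{(1-\epsilon/2)h_s}$ for a guest of family $s$. Put $\tau=\max_{a,i}w_a\pi_a(i)$.

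For a guest, (4) gives $w_a\pi_a(i)\le\kappa^{-FJ}e^{-\epsilon h_s/2}/X_s$, which is at most a negative power of $N$. For a host, $w_a\pi_a(i)\le\kappa^{-FJ}\rho_i/(\epsilon^2\rho)$. Hence (5) implies $u^3\tau\to0$.

Let $Q_a(j)$ be the average of $Q(\mathbf i)$ when $i_a=j$ and the other species are drawn independently from their laws $\pi_b$. We show that, for large $N$,

$$\mathbb E\,(Q_a(j)-1)^2\le4u^2\tau.\tag{C.3}$$

By Jensen's inequality it suffices to prove this at a fixed $q\in\mathcal G$. The first moment is the probability that the species are distinct, which is at least $1-u^2\tau$.

For the second moment, take two sequences $\mathbf i,\mathbf i'$, each with distinct entries and with $i_a=i'_a=j$. Let $\mathcal K$ be the set of units $b$ such that $i_b$ occurs somewhere in $\mathbf i'$. The factors of $Q(\mathbf i,q)$ for pairs not contained in $\mathcal K$ have mean one. They are independent of each other and of all the remaining factors in both products. Using $g\le1$ for the pairs inside $\mathcal K$, we get

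$$\mathbb E\,Q(\mathbf i,q)Q(\mathbf i',q)\le\prod_{\{b,b'\}\subset\mathcal K}\bar g_{bb'}^{-1}\le\prod_{b\in\mathcal K\setminus\{a\}}w_b .$$

For the last step, charge each pair to one of its members other than $a$, choosing a guest whenever possible. Each unit is then charged at most $FJ$ factors $\kappa^{-1}$, and (b) bounds the other factors charged to a guest.

Given $\mathbf i'$, the events $b\in\mathcal K$ for $b\ne a$ are independent, with probabilities at most $u\max_i\pi_b(i)$. The second moment is therefore at most $(1+u\tau)^u\le1+2u^2\tau$, and (C.3) follows.

### C.3. Matching the composition

Give the sequence $\mathbf i$ the weight $Q(\mathbf i)\prod_a\pi_a(i_a)$. By (C.3), the total weight tends to one in probability.

Delete every sequence for which some $Q_a(i_a)$ exceeds $1+\epsilon$. Since $t\le2\epsilon^{-2}(t-1)^2$ for $t>1+\epsilon$, the expected deleted weight is at most $8\epsilon^{-2}u^3\tau\to0$. With probability tending to one, the remaining weight $\mathcal N$ is therefore at least $1-\epsilon$. We work on this event and normalise the remaining weights to a law $P$.

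The marginals of $P$ satisfy $P_a\le\frac{1+\epsilon}{1-\epsilon}\pi_a$, so

$$(1-2\epsilon)P_a\le\pi_a.\tag{C.4}$$

Thus $\pi_a$ is a mixture of $P_a$ and another law, the latter with weight $2\epsilon$. Gibbs' inequality and the entropy bound for a mixture give

$$-\mathsf E_P\log\pi_a(i_a)\ge S(P_a)\ge S(\pi_a)-2\epsilon\log N-\log2 .$$

We use this for the guests and discard the non-negative terms of the hosts. As $\log N\le C\rho$, we find

$$S(P)+\mathsf E_P\log Q=\log\mathcal N-\sum_a\mathsf E_P\log\pi_a(i_a)\ge-\ell^d\sum_ix_i(\log x_i-1)-C\epsilon\ell^d\rho^2-o(\rho^2).\tag{C.5}$$

The map $\mathbf i\mapsto\vec M(\mathbf i)$ is at most $u!$-to-one, so passing to occupation vectors loses at most $\log u!=o(\rho^2)$ of entropy. Insert (C.2) and (C.5) into (A.3), and use $\nu=(1+\epsilon)^d\ell^d$ and (A.2). For $\vec\rho\,'=\mathsf E_P\vec M/\nu$ and large $N$, this gives

$$f(\vec\rho\,')\le f_*(\vec\rho)+C\epsilon\rho^2.$$

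By (C.1) and (C.4), $(1-2\epsilon)\rho_i'\le\rho_i$ for all $i$. Also $\sum_i\rho_i'=M/\nu\ge(1-C\epsilon)\rho$. Hence $\vec\rho=(1-2\epsilon)\vec\rho\,'+2\epsilon\vec\rho\,''$, where $\vec\rho\,''$ is non-negative and has total density at most $C\rho$. Convexity and (A.2) now show that

$$f(\vec\rho)\le f_*(\vec\rho)+C\epsilon\rho^2\tag{C.6}$$

with probability tending to one.

### C.4. Proof of Theorems 2 and 3

Since $\epsilon$ is arbitrary, (B.3) and (C.6) show that $(f-f_*)/\rho^2\to0$ in probability. This ratio is bounded by (A.2), which proves Theorem 2.

Now take $\ell$ as in Theorem 3 again. Then (B.3) gives $\langle G\rangle=o(\ell^d\rho^2)$ in probability. Because $\Omega$ and $\Phi$ are positive definite,

$$\bigl\langle|A-\nu X|^2+|T|^2\bigr\rangle=o(\ell^{2d}\rho^2).$$

Theorem 3 follows from the Cauchy–Schwarz inequality and $\nu/\ell^d\to1$. ∎

## Appendix D. Truncated expansions and hard cores

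Write $W_{ij}=\xi_{ij}-m$. We use two classical facts about symmetric matrices with bounded, centred, independent and identically distributed entries. Their spectrum on the scale $\sqrt N$ obeys the semicircle law [17], and their norm is $O(\sqrt N)$ with probability tending to one [18].

*Proof of Proposition 1.* Let $i\ne j$ belong to the chosen family $s$. All virial coefficients of a given order are uniformly bounded, so terms with a repeated index contribute $O(1/N)$ to $\bar B^{(k)}_{ij}$. Each other term is affine in $\xi_{ij}$. Two such terms with disjoint sets $\{i_3,\dots,i_k\}$ are independent given $\xi_{ij}$, so the conditional variance of their average is $O(1/N)$.

On the block $I_s\times I_s$, the matrix $\bar B^{(k)}$ is therefore the sum of a constant matrix, $(b_k+o(1))W$, and a remainder whose expected squared Frobenius norm is $O(N)$. The remainder includes the bounded diagonal entries. Since $\rho\to\infty$, this block of the Hessian equals

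$$\frac N\rho\,\mathrm{Id}+(\text{rank at most one})+\frac{\rho^{K-2}}{(K-2)!}\bigl[(b_K+o(1))W+E\bigr],\qquad \mathbb E\operatorname{Tr}E^2=O(N).$$

For some $\delta>0$, with probability tending to one, the block of $(b_K+o(1))W$ has at least $\delta N$ eigenvalues below $-2\delta\sqrt N$, while $E$ has only $o(N)$ eigenvalues above $\delta\sqrt N$. Weyl's inequalities and interlacing give the claim as soon as $\delta\rho^{K-1}>(K-2)!\sqrt N$.

Now let $v\ge0$ and put $\gamma_{st}=1-e^{-v_{st}-\omega_{st}}\ge0$. The triangle graph gives

$$b_3=\sum_tc_t\int e^{-v_{ss}}\phi_{ss}\,(\gamma_{st}*\gamma_{st}),$$

where $*$ is convolution. This is positive because $\phi_{ss}(0)>0$.

After rescaling, $b_K$ is an entire function of $\lambda$. Its lowest-order term comes from the cycles through the edge $12$, or from the single edge if $K=2$. These contributions have the same sign and a non-zero sum. Hence $b_K$ has finitely many zeros in $(0,1]$. ∎

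*Proof of Proposition 6.* The hard core limits each particle to at most $D$ neighbours within distance $R$, for some constant $D$. Fix the positions and families of the particles. Apart from $\prod_a\bar z_{s_a}$ and the factors $e^{-v}$, the grand canonical sum over species is the average of $\prod_{a<b}(1-\xi_{i_ai_b}\phi_{s_as_b}(q_a-q_b))$ over independent species with laws $\pi(i)=z_i/\bar z_{s(i)}$.

Replace $\xi_{i_ai_b}$ by $m$ for one pair at a time, as in the counting lemma for quasirandom graphs [19]. Under the measure tilted by all the other factors, and given all the other species, $i_a$ and $i_b$ are independent. Their laws $P_a,P_b$ are bounded by $(1-\bar\phi)^{-D}\pi$. Therefore

$$|P_a^TWP_b|\le\|W\|\,\|P_a\|_2\|P_b\|_2\le\|W\|\,(1-\bar\phi)^{-D}\max_i\pi(i).$$

All factors lie in $[1-\bar\phi,1]$, so each replacement changes the logarithm of the average by at most a constant times this bound. There are at most $C|\Lambda|$ interacting pairs. After all the replacements, the weight is that of the potential $v+\omega$. Integrating over configurations and using $\|W\|=O(\sqrt N)$ proves the claim. ∎
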